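\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\bL}{\bar{\mathcal L}}
\newcommand{\hL}{\hat{\mathcal L}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mt}{^{\top}}

\begin{document}

\title{A note on what stabilizing reinforcement learning can learn}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stabilizing reinforcement learning seeks agents that bring the state of an unknown environment to the origin and learn the value function along the same trajectory.
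The principle of minimal interference demands that the first task should not obstruct the second.
In this note, we determine when this demand can be met in nonlinear time-continuous environments with nondegenerate state- and action-dependent noise.
The answer is governed by one finite number, the critical moment $p^*$ up to which the linearized environment can be stabilized.
If $2(k-1)>p^*$, no agent can learn the order-$k$ Taylor terms of the drift while the state converges, however slowly it converges.
If $2(k-1)<p^*$, the best possible error at time $t$ is $t^{-1/2+(k-1)/p^*+o(1)}$.
A single agent attains this error for all such $k$, together with almost sure convergence of the state.
It knows neither the environment nor $p^*$, and needs only a policy that prevents escape to infinity.
We derive the corresponding threshold and optimal rate for the critic weights.
In particular, once the critic has more than an explicit number of features, no learning rule or robustifying term can guarantee convergence of both the state and the weights, even when the approximation error is zero.
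\end{abstract}

\section{Introduction}

\subsection{Brief overview of the setting}

An online reinforcement learning agent has one trajectory on which both to regulate and to learn.
We study whether it can do both, in a stochastic setting that follows the note of Osinenko, Yaremenko and Osokin \cite{source}.
Consider
\begin{equation}
\label{eqn:sys}
\diff X_t = F(X_t,U_t)\diff t+\sigma(X_t,U_t)\diff B_t,\qquad F(x,u)=f(x)+g(x)u,
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and a vector Brownian motion $B$.
Write $z=(x,u)$ and $a=\sigma\sigma\mt$, and let $|\cdot|$ be the Euclidean norm.
We call \eqref{eqn:sys} an \textit{environment} if $F$ and $\sigma$ are $C^\infty$ and affine in $u$, and there are $L,s>0$ such that, for all $z$,
\begin{equation}
\label{eqn:growth}
|F(z)|\le L|z|,\qquad |\sigma(z)|\le L|z|,\qquad a(z)\succeq s^2|z|^2I.
\end{equation}
As in \cite{source}, the noise vanishes at the origin, which makes convergence of the state possible.
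The nondegeneracy condition in \eqref{eqn:growth} is an addition, and it is relaxed in Section~\ref{sec:degenerate}.
The generator is
\[
\cL^uh(x):=\nabla h(x)\mt F(x,u)+\tfrac12\operatorname{tr}\big(a(x,u)\nabla^2h(x)\big).
\]

The \textit{value function} $V$ is the infimum of $\E\int_0^\infty e^{-\gamma t}\rho(X_t,U_t)\diff t$, with stage cost $\rho=|z|^2$ and discount $\gamma\ge0$.
The Hamilton-Jacobi-Bellman (HJB) equation reads
\begin{equation}
\label{eqn:hjb}
\min_u\cH(x,u|V)=0,\qquad \cH(x,u|h):=\cL^uh(x)-\gamma h(x)+|z|^2 .
\end{equation}
A \textit{critic} approximates $V$ by $\theta\mt\varphi$, with given features $\varphi:\R^n\to\R^N$ and learned weights $\theta$.

An \textit{agent} is any measurable, nonanticipating rule that computes locally square-integrable actions from the state path and an independent random seed.
We require only that the closed loop have a global weak solution, unique in law, in each environment considered.
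The initial state is fixed and arbitrary.
We denote by $\cF_t$ the $\sigma$-algebra generated by the seed and the path up to time $t$.
An \textit{estimate} at time $t$ is any $\cF_t$-measurable quantity.
The event of stabilization is
\[
\cS:=\{X_t\to0\text{ as }t\to\infty\}.
\]
A superscript $[k]$ denotes the homogeneous part of degree $k$ of a Taylor series at the origin, so that $F^{[k]}(z)=f^{[k]}(x)+g^{[k-1]}(x)u$.
The norm of a polynomial is that of its coefficient vector.
The letters $c,C$ denote positive constants that may change between lines.

\subsection{Brief overview of related work}

Three groups of works are relevant.

The first is stabilizing reinforcement learning itself.
Vamvoudakis et al.\ \cite{vamvoudakis} added a robustifying term to an actor-critic scheme in order to obtain asymptotic stability while learning the optimal cost.
The note \cite{source} exposed an error in that analysis and stressed the principle of \textit{minimal interference}, by which a stabilizing mechanism should leave learning unharmed.
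It also bounded the critic error in a stochastic environment, assuming persistent excitation and bounded state moments.
Later designs such as \cite{wrapper,calf} give conditions for goal reaching or stability, without claiming that the critic tends to the value function.

The second group concerns identification in closed loop.
That a regulator may stop learning is a classical observation \cite{borkar}, and information-theoretic limits on adaptive control were studied in \cite{raginsky}.
There are also strong positive results.
In linear systems with additive noise, diminishing excitation gives consistency at no loss in average cost \cite{chenguo}.
Without noise, identification in finite time can be combined with regulation \cite{karafyllis}.
Persistent random excitation identifies linearly parameterized analytic systems \cite{musavi}.
These results might suggest that, for analytic features, sufficiently slow removal of the excitation reconciles learning with convergence of the state.
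We show that this fails in \eqref{eqn:sys}.

The third group concerns multiplicative noise, which is known to limit stabilizability \cite{athans,ding}.
For uncontrolled diffusions, moment stability is certified by homogeneous Lyapunov functions \cite{khasminskii}, and the moment at which stability is lost governs the probability of leaving a neighborhood of the equilibrium \cite{baxendale}.
Homogeneous solutions and scaling exponents of fully nonlinear equations involving only the Hessian were constructed in \cite{armstrong}.
We borrow these ideas.
To our knowledge, they have not been used to determine what a convergent agent can learn.

\subsection{Issue with minimal interference}

Let $\bar F=F^{[1]}$ and $\bar a=a^{[2]}$, and let $\bL^u$ be the generator with these coefficients.
This is the \textit{linearized environment}, and it also satisfies \eqref{eqn:growth}.
Let $\cW_p$ be the set of positive $C^2$ functions on $\R^n\setminus\{0\}$ that are positively homogeneous of degree $p>0$.
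A \textit{control Lyapunov function (CLF) of degree $p$} is a $W\in\cW_p$ with $\inf_u\bL^uW(x)<0$ for all $x\ne0$.
Such functions are the usual certificates for decay of the $p$th moment.
We therefore call
\[
p^*:=\sup\{p:\text{a CLF of degree $p$ exists}\}
\]
the \textit{critical moment}.
We assume throughout that a CLF of some degree exists, so that $p^*>0$.

The critical moment is always finite.
Indeed, let $p\ge1$ and let $x$ minimize $W\in\cW_p$ on the unit sphere.
Then $W-W(x)|\cdot|^p$ has a minimum at $x$, whence
\[
\bL^uW(x)\ge p\,W(x)\,|z|^2\big(\tfrac12(p-1)s^2-L\big).
\]
Thus $p^*\le1+2L/s^2$.

The following heuristic explains the results.
An agent that keeps the state at distance $r$ for a time $t$ gains information of order $tr^{2(k-1)}$ about $F^{[k]}$.
Meanwhile, even under the best control, the noise produces about $tr^{p^*}$ excursions to a fixed distance.
Learning needs the first quantity to diverge, whereas stabilization needs the second to stay bounded.
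This points to the exponent
\begin{equation}
\label{eqn:beta}
\beta_k:=\frac12-\frac{k-1}{p^*}.
\end{equation}

Theorem~\ref{thm:slow} shows that there is a limit to how slowly the state can converge.
Theorem~\ref{thm:converse} deduces that, on $\cS$, the term $F^{[k]}$ cannot be learned if $\beta_k<0$, and cannot be learned with an exponent better than $\beta_k$ otherwise.
Theorem~\ref{thm:agent} gives one agent that attains every positive $\beta_k$.
Theorem~\ref{thm:critic} carries both statements over to the critic weights.

\section{Issue with slow stabilization}
\label{sec:slow}

The first step is to show that, above $p^*$, a single function grows on average under \textit{every} action.
We use two classical facts.
\begin{itemize}
\item[(E)] \textit{Evans-Krylov theorem} \cite[Ch.~17, in particular Thm.~17.18]{gt}.
Let $\cM^v$ be countably many linear second-order operators without zero-order terms on a smooth bounded domain.
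Suppose they are elliptic and have coefficients bounded in $C^2$, both uniformly in $v$.
Let $\lambda\ge0$ and let $h$ be $C^2$ up to the boundary.
Then $\lambda w-\inf_v\cM^vw=h$ has a unique classical solution for any continuous boundary data.
It satisfies interior H\"older estimates on its derivatives up to second order, in terms of the above bounds and $\sup|w|$.
\item[(H)] \textit{Krylov-Safonov Harnack inequality} \cite[Cor.~9.25]{gt}.
Let $w>0$ be a $C^2$ solution of a homogeneous linear uniformly elliptic equation with bounded measurable coefficients in a connected open set.
On each compact subset, $\max w\le H\min w$, where $H$ depends only on the sets, the ellipticity constants and the coefficient bounds.
\end{itemize}

\begin{lem}
\label{lem:alternative}
For every $p>p^*$ there are $W\in\cW_p$ and $c>0$ such that
\[
\bL^uW(x)\ge c|x|^{p-2}|z|^2\qquad\text{for all }x\neq0,\ u\in\R^m.
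\]
\end{lem}

\begin{IEEEproof}
Fix $q\in(p^*,p)$.
For $v\in\R^m$ put
\[
\cM^vw(x):=\frac{\bL^{|x|v}w(x)}{1+|v|^2},\qquad \cM w:=\inf_v\cM^vw.
\]
The infimum may be restricted to rational $v$.
These operators commute with dilations and satisfy the hypotheses of (E) on every annulus centered at the origin.
Since $q>p^*$, no $w\in\cW_q$ has $\cM w<0$ everywhere.
We claim that
\begin{equation}
\label{eqn:claim}
\forall\eps>0\ \ \exists S\in\cW_q:\quad \cM S\ge-\eps S.
\end{equation}

The lemma follows from \eqref{eqn:claim} by taking a power, as in \cite{armstrong}.
Let $b=p/q>1$ and $W=S^b$.
Euler's identity gives $|x||\nabla S|\ge qS$, so by \eqref{eqn:growth},
\[
\cM^vW\ge bW\big(-\eps+\tfrac12(b-1)s^2q^2\big).
\]
Choose $\eps$ so that the bracket is positive, and multiply by $1+|v|^2=|z|^2/|x|^2$.

It remains to prove \eqref{eqn:claim}.
If $n=1$, then $\cM|x|^q$ is a constant multiple of $|x|^q$ by symmetry.
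The constant is nonnegative, so $S=|x|^q$ will do.
Let $n\ge2$.

\textit{Step 1: a resolvent.}
Choose $\Lambda$ with $\big|\cM^v|x|^r\big|\le\Lambda|x|^r$ for all $v$ and $r\in\{q-1,q,q+1\}$, and put $\lambda=\Lambda+1$.
For $C^2$ functions $w,w'$ on $\R^n\setminus\{0\}$ bounded in modulus by $C|x|^q$,
\begin{equation}
\label{eqn:comparison}
\lambda w-\cM w\le\lambda w'-\cM w'\quad\Longrightarrow\quad w\le w'.
\end{equation}
Otherwise, with $\psi=|x|^{q-1}+|x|^{q+1}$, the ratio $(w-w')/\psi$ attains a maximum $t>0$.
At that point $w'+t\psi-w$ has a minimum, so $\lambda t\psi\le\cM w-\cM w'\le\Lambda t\psi$, which is false.

Given $h\in\cW_q$, the functions $c|x|^q$ and $C|x|^q$ are a sub- and a supersolution of $\lambda w-\cM w=\lambda h$, for small $c$ and large $C$.
Solve this equation by (E) on the annuli $1/R<|x|<R$, with boundary data $c|x|^q$.
By the maximum principle, the solutions lie between the two barriers.
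By the interior estimates, a subsequence converges as $R\to\infty$ to a $C^2$ solution $Th$ on $\R^n\setminus\{0\}$.
By \eqref{eqn:comparison} this solution is unique, so dilation invariance gives $Th\in\cW_q$.
Moreover, $T$ is monotone and $T(th)=tTh$ for $t>0$.

\textit{Step 2: iteration.}
Let $w_0=|x|^q$ and $w_j=Tw_{j-1}$, so that $\cM w_j=\lambda(w_j-w_{j-1})$.
From $cw_0\le w_1$ and monotonicity we get $cw_{j-1}\le w_j$.
Hence $|\cM w_j|\le Cw_j$, uniformly in $j$.
Choose a measurable $v(x)$ with $\cM^{v(x)}w_j\le\cM w_j+w_j$.
Then $w_j$ solves a linear equation $\cM^{v(x)}w_j=c_j(x)w_j$ with uniformly bounded $c_j$.
By (H), there is an $H$ independent of $j$ such that
\begin{equation}
\label{eqn:harnack}
\max_{|x|=1}w_j\le H\min_{|x|=1}w_j .
\end{equation}

\textit{Step 3: the iterates do not decay.}
Suppose $w_K\le\varrho^Kw_0$ for some $K\ge1$ and $\varrho\in(0,1)$.
Put $h=\min_{0\le j<K}\varrho^{-j}w_j$, and choose $\tilde h\in\cW_q$ with $\varrho h<\tilde h\le h$.
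By monotonicity,
\[
T\tilde h\le\min_{0\le j<K}\varrho^{-j}w_{j+1}\le\varrho h<\tilde h .
\]
Thus $\cM T\tilde h=\lambda(T\tilde h-\tilde h)<0$, which is impossible.
So $\max_{|x|=1}w_K\ge1$ for every $K$, and \eqref{eqn:harnack} gives $w_K\ge w_0/H$.

\textit{Step 4: summation.}
Let $\eta=1+\eps/\lambda$, take $K\ge1$ with $\eta^K\ge H$, and put $S=\sum_{j=1}^K\eta^jw_j$.
Since $\cM$ is superadditive,
\[
\cM S\ge\lambda\sum_{j=1}^K\eta^j(w_j-w_{j-1})=-\eps S+\lambda\eta\,(\eta^Kw_K-w_0)\ge-\eps S .
\]
This proves \eqref{eqn:claim}.
\end{IEEEproof}

To return to the nonlinear environment, put $\|W\|:=\max_{|x|=1}(W+|\nabla W|+|\nabla^2W|)$.
Since $F$ and $\sigma$ are affine in $u$, we have $|F-\bar F|\le C|x||z|$ and $|a-\bar a|\le C|x||z|^2$ for $|x|\le1$ and all $u$.
Consequently, for every $p$ and every $W\in\cW_p$,
\begin{equation}
\label{eqn:perturb}
|(\cL^u-\bL^u)W(x)|\le C\|W\|\,|x|^{p-1}|z|^2,\qquad 0<|x|\le1,
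\end{equation}
where $C$ depends only on the environment.

\begin{thm}
\label{thm:slow}
For every agent and every $p>p^*$,
\[
\int_0^\infty|X_t|^p\diff t<\infty\qquad\text{a.\,s. on }\cS.
\]
\end{thm}

\begin{IEEEproof}
Take $W$ from Lemma~\ref{lem:alternative} and set $W(0)=0$.
By \eqref{eqn:perturb}, there is a $\varrho>0$ with $\cL^uW\ge c|x|^p$ for $0<|x|\le\varrho$ and all $u$.
Let $\chi$ be a convex $C^2$ function that vanishes near $0$, with $0\le\chi'\le1$ and $\chi'=1$ on $[\eps,\infty)$.
Then $\chi(W)\in C^2(\R^n)$, and on the ball $|x|\le\varrho$,
\[
\cL^u\chi(W)\ge c|x|^p\mathbf 1_{\{W\ge\eps\}}.
\]
For an integer $j$, let $\tau_j=\inf\{t\ge j:|X_t|\ge\varrho\}$.
It\^o's formula, localization and monotone convergence as $\eps\to0$ give
\[
c\,\E\int_j^{\tau_j}|X_t|^p\diff t\le\max_{|x|\le\varrho}W<\infty.
\]
On $\cS$, some $\tau_j$ is infinite.
\end{IEEEproof}

\section{New result: a limit on learning}
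\label{sec:converse}

Let $k\ge2$.
A \textit{family of order $k$} consists of environments with a common $\sigma$ and drifts $F_\alpha$, $|\alpha|\le\alpha_0$, such that
\begin{equation}
\label{eqn:family}
|F_\alpha(z)-F_{\alpha'}(z)|\le C|\alpha-\alpha'|\min\{1,|x|\}^{k-1}|z|.
\end{equation}
Its members share their linearization, and hence $p^*$.
The segment between any two environments with the same $\sigma$ and the same $F^{[1]},\dots,F^{[k-1]}$ is such a family.
So is the family obtained by varying one coefficient of $F^{[k]}$, with a smooth cutoff in $x$.
We write $\PP_\alpha$ for the law of the seed and the path.

\begin{thm}
\label{thm:converse}
Consider a family of order $k$, any agent and any estimates $\hat\alpha_t$.
The agent may know everything except $\alpha$.
\begin{enumerate}[(i)]
\item If $\beta_k<0$, all the laws $\PP_\alpha$ have the same null subsets of $\cS$.
For all but countably many $\alpha$,
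\[
\PP_\alpha\big(X_t\to0\text{ and }\hat\alpha_t\to\alpha\big)=0 .
\]
\item If $\beta_k\ge0$, then for Lebesgue-almost every $\alpha$ and every $\beta>\beta_k$,
\[
\limsup_{t\to\infty}t^\beta|\hat\alpha_t-\alpha|=\infty\qquad\PP_\alpha\text{-a.\,s. on }\cS.
\]
\end{enumerate}
\end{thm}

\begin{IEEEproof}
We use the classical link between finite information and absolute continuity, cf.\ \cite[Ch.~7]{liptser}.
Put $J_t=\int_0^t\min\{1,|X_\tau|\}^{2(k-1)}\diff\tau$.
We first show that, for $t\le\infty$, $A\in\cF_t$ and $K>0$,
\begin{equation}
\label{eqn:change}
\PP_\alpha\big(A\cap\{J_t\le K\}\big)\le e^{C|\alpha-\alpha'|^2K}\,\PP_{\alpha'}(A)^{1/2}.
\end{equation}

Let $b=\sigma\mt a^{-1}(F_\alpha-F_{\alpha'})$, with $b=0$ at $z=0$.
Then $\sigma b=F_\alpha-F_{\alpha'}$, and \eqref{eqn:growth}, \eqref{eqn:family} give
\[
|b|\le C|\alpha-\alpha'|\min\{1,|x|\}^{k-1}.
\]
Take a solution for $\alpha'$ and put
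\[
I_t=\int_0^t|b|^2\diff\tau,\qquad M_t=\int_0^tb\mt\diff B,\qquad D_t=e^{M_t-I_t/2}.
\]
Since $b$ is bounded, Girsanov's theorem and uniqueness in law show that weighting by $D_t$ yields the law $\PP_\alpha$ on $\cF_t$.
Now $D_t^2=e^{2M_t-2I_t}e^{I_t}$.
The first factor has mean one, and $I_t\le C|\alpha-\alpha'|^2J_t$.
The Cauchy-Schwarz inequality gives \eqref{eqn:change} for finite $t$.
As $J_t\le J_\infty$, the inequality for $t=\infty$ holds on the algebra $\bigcup_{t<\infty}\cF_t$.
It extends to $\cF_\infty$ by the monotone class theorem.

\textit{Part (i).}
Here $2(k-1)>p^*$, so Theorem~\ref{thm:slow} gives $J_\infty<\infty$ $\PP_\alpha$-a.\,s.\ on $\cS$.
If $A\subset\cS$ and $\PP_{\alpha'}(A)=0$, letting $K\to\infty$ in \eqref{eqn:change} gives $\PP_\alpha(A)=0$.

The events $A_\alpha=\cS\cap\{\hat\alpha_t\to\alpha\text{ along the integers}\}$ are disjoint.
Hence $\PP_0(A_\alpha)=0$ for all but countably many $\alpha$, and then also $\PP_\alpha(A_\alpha)=0$.

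\textit{Part (ii).}
Fix $\beta_k<\beta'<\beta''$.
For $p>p^*\ge2(k-1)$, H\"older's inequality gives
\[
J_t\le t^{1-2(k-1)/p}\Big(\int_0^\infty|X_\tau|^p\diff\tau\Big)^{2(k-1)/p}.
\]
Taking $p$ close to $p^*$ in Theorem~\ref{thm:slow}, we find that a.\,s.\ on $\cS$,
\begin{equation}
\label{eqn:info}
J_t\le t^{2\beta'}\quad\text{for all large }t.
\end{equation}

Let $A_{\alpha,t}=\{|\hat\alpha_t-\alpha|\le t^{-\beta''}\}$.
For large $t$, divide $[-\alpha_0,\alpha_0]$ into intervals of length between $t^{-\beta'}/2$ and $t^{-\beta'}$.
In each interval fix a point $\alpha'$.
By Fubini's theorem, $\int\PP_{\alpha'}(A_{\alpha,t})\diff\alpha\le2t^{-\beta''}$.
Apply \eqref{eqn:change} with $K=t^{2\beta'}$ and Jensen's inequality on each interval, and sum:
\[
\int_{-\alpha_0}^{\alpha_0}\PP_\alpha\big(A_{\alpha,t}\cap\{J_t\le t^{2\beta'}\}\big)\diff\alpha\le Ct^{(\beta'-\beta'')/2}.
\]
The integrand is measurable because $D_t$ depends continuously on $\alpha$ in $L^1$.
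The bound is summable over $t=2^j$.
For almost every $\alpha$, the Borel-Cantelli lemma and \eqref{eqn:info} thus give $|\hat\alpha_t-\alpha|>t^{-\beta''}$ for all large $t=2^j$, a.\,s.\ on $\cS$.
Let $\beta''$ decrease to $\beta_k$ along a sequence.
\end{IEEEproof}

\section{New result: an agent that attains the limit}
\label{sec:agent}

\subsection{Agent design}

Call a policy $\mu$ \textit{confining} if it is locally Lipschitz and of linear growth, and if $\PP(|X_t|\to\infty)=0$ under $U_t=\mu(X_t)$ from every initial state.
By Fatou's lemma, a moment bound of the kind assumed in \cite{source} implies the last property.
Such a policy need not stabilize the origin, and it is the agent's only prior knowledge.

Enumerate as $W_1,W_2,\dots$ the functions $|x|^pw(x/|x|)$, where $p>0$ is rational and $w$ is a polynomial with rational coefficients that is positive on the unit sphere.
The agent works in stages $j=1,2,\dots$.
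Stage $j$ consists of a selection, then $2^j$ cycles of a return followed by a probe, and finally an estimation.

\textit{Selection.}
Let $\hL^u$ be the generator built from the previous stage's estimates of $\bar F$ and $\bar a$, computed below with $d=1$.
For $j=1$ these estimates are zero.
Accept $W\in\{W_1,\dots,W_j\}$ if $\|W\|\le j$ and
\[
W(x)\ge1/j,\qquad \min_{|u|\le j}\hL^uW(x)\le-3\qquad\text{for all }|x|=1.
\]
Select the first accepted $W$ of largest degree, and call this degree $p_j$.
If none is accepted, put $p_j=1$.
Set
\begin{equation}
\label{eqn:radii}
R_j=2^{-\sqrt j},\qquad r_j=2^{-j/p_j}R_j^2 .
\end{equation}

\textit{Return.}
This phase ends as soon as $|X_t|\le r_j/2$.
At the current state $x$, take a measurable minimizer $u$ of $\hL^uW(x)$ over $|u|\le j|x|$.
Hold this action until
\[
\hL^uW(X_t)=-2|X_t|^{p_j}\quad\text{or}\quad|u|=2j|X_t|,
\]
and then choose again.
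If $|X_t|\ge R_j$ occurs, or if no $W$ was accepted, raise an \textit{alarm} and use $\mu$ for the rest of the return.

\textit{Probe.}
Draw $\xi$ uniformly from $\{\xi\in\R^m:1\le|\xi|\le2\}$.
Apply $U_t=r_j\xi$ until $|X_t|=r_j$ or one unit of time has passed.

\textit{Estimation.}
During the probes write $Y=X/r_j$ and $\zeta=(Y,\xi)$.
For an integer $d\ge1$, let $\phi(\zeta)$ be the vector of all monomials of degree at most $d+1$.
With all integrals taken over the probes of the stage, form
\begin{equation}
\label{eqn:ls}
G=\int\phi\phi\mt\diff t,\qquad G^{-1}\!\int\phi\diff Y^i,\qquad G^{-1}\!\int\phi\diff\langle Y^i,Y^l\rangle .
\end{equation}
The last two expressions are the coefficients of least-squares polynomial fits of the drift and the covariance of $Y$.
They are set to zero if $G$ is singular.
The integrals can be computed from the path without knowledge of its law \cite{karandikar}.
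For $k\le d$, define $\hat F^{[k]}$ and $\hat a^{[k+1]}$ as $r_j^{1-k}$ times the parts of degree $k$ and $k+1$ of the respective fits.

At time $t$ the agent reports the estimates of the last completed stage $j$, computed with $d=\lceil p_j\rceil+2$.
Estimates not yet defined are reported as zero.

\subsection{Convergence analysis}

We use one more classical fact.
\begin{itemize}
\item[(K)] \textit{Krylov's estimate} \cite[Sec.~2.2]{krylov}.
Let $Y$ be an It\^o process in the unit ball of $\R^n$, with coefficients bounded by $L'$ and covariance at least $s^2I$.
If a stopping time $\tau$ does not exceed its exit time, then $\E\int_0^\tau\mathbf 1_A(Y_t)\diff t\le C(n,L',s)\operatorname{vol}(A)^{1/n}$ for all Borel sets $A$.
\end{itemize}

\begin{thm}
\label{thm:agent}
Consider the above agent in any environment for which $\mu$ is confining.
From every initial state, almost surely:
\begin{enumerate}[(i)]
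\item $X_t\to0$, $U_t\to0$, and $\mu$ is not used after a finite time;
\item for every $k\ge1$ with $\beta_k>0$,
\[
|\hat F^{[k]}_t-F^{[k]}|+|\hat a^{[k+1]}_t-a^{[k+1]}|\le t^{-\beta_k+o(1)}.
\]
\end{enumerate}
\end{thm}

\begin{IEEEproof}
\textit{Step 1: every return ends.}
Before an alarm, the state lies in a compact annulus and the actions are bounded.
By uniform continuity, the state must move a fixed distance between two changes of action, so these changes do not accumulate.
On each piece the closed loop has locally Lipschitz coefficients of linear growth, and hence a unique strong solution.

For large $q$, all $u$ and all $x\neq0$, \eqref{eqn:growth} gives
\[
\cL^u|x|^{-q}\ge q|x|^{-q-2}|z|^2\big(\tfrac12(q+2)s^2-L-\tfrac12L^2\big)\ge|x|^{-q}.
\]
During a return, $|X_t|^{-q}$ is therefore a bounded submartingale with an a.\,s.\ finite time integral.
If the return never ends, this process converges and its limit must be zero.
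Then $|X_t|\to\infty$, so an alarm was raised and the escape took place under $\mu$.
This has probability zero.

\textit{Step 2: accuracy of the estimates.}
Fix $d$.
During a probe,
\[
\diff Y=r_j^{-1}F(r_j\zeta)\diff t+r_j^{-1}\sigma(r_j\zeta)\diff B .
\]
Whatever $r_j$ is, the coefficients are bounded by $\sqrt5L$ and the covariance is at least $s^2I$.
Condition on the past before $\xi$ is drawn, restart the clock, and let $\tau\le1$ be the duration of the probe.
Since $|Y_0|\le1/2$,
\[
\tfrac14\PP(\tau<1)\le\E|Y_\tau-Y_0|^2\le C\,\E\tau,\qquad \PP(\tau=1)\le\E\tau .
\]
Thus $\E\tau\ge\tau_0$ for a constant $\tau_0>0$.

Applying (K) for each $\xi$, followed by Jensen's inequality, gives
\[
\E\int_0^\tau\mathbf 1_A(\zeta_t)\diff t\le C\operatorname{vol}(A)^{1/n}
\]
for Borel $A\subset\{|y|\le1,\ |\xi|\le2\}$.
The zero set of a nonzero polynomial has volume zero.
By compactness, the volume of $\{|e\mt\phi|\le\eps\}$ within this region tends to zero with $\eps$, uniformly over unit vectors $e$.
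For a fixed small $\eps$, the expected time spent in that set is thus at most $\tau_0/2$.
Hence
\begin{equation}
\label{eqn:pe}
\E\int_0^\tau\phi\phi\mt\diff t\succeq\tfrac12\eps^2\tau_0\,I .
\end{equation}

Consider the difference between $G$ and the sum of the conditional means in \eqref{eqn:pe}, and also the Brownian part of $\int\phi\diff Y^i$.
Each is a sum of $2^j$ martingale differences with bounded second moments.
By Chebyshev's inequality and the Borel-Cantelli lemma, a.\,s.\ both have norm at most $j2^{j/2}$ for all large $j$.
In particular, $G\succeq c2^jI$.
The probes of stage $j$ then last at least $c2^j$ in total, so the stages exhaust the time axis.

Taylor's formula gives, uniformly in $|\zeta|\le\sqrt5$ and $r\le1$,
\[
r^{-1}F(r\zeta)=\sum_{k=1}^dr^{k-1}F^{[k]}(\zeta)+O(r^d),\qquad
r^{-2}a(r\zeta)=\sum_{k=1}^dr^{k-1}a^{[k+1]}(\zeta)+O(r^d).
\]
Substituting into \eqref{eqn:ls}, we obtain a.\,s., for all large $j$ and all $k\le d$,
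\begin{equation}
\label{eqn:est}
|\hat F^{[k]}-F^{[k]}|+|\hat a^{[k+1]}-a^{[k+1]}|\le C_d\,r_j^{1-k}\big(j2^{-j/2}+r_j^d\big).
\end{equation}
This holds regardless of how well the returns perform.

\textit{Step 3: $p_j$ tends to $p^*$.}
Call stage $j$ \textit{good} if the estimates that define $\hL$ have error at most $R_j$.
This event is determined at the start of the stage.
We have $r_{j-1}\le R_{j-1}^2\le4R_j^2$.
By \eqref{eqn:est} with $d=k=1$, a.\,s.\ all but finitely many stages are good.

In a good stage, let $W\in\cW_p$, $\|W\|\le j$ and $|u|\le2j|x|$.
Then
\begin{equation}
\label{eqn:close}
\begin{aligned}
|(\hL^u-\bL^u)W(x)|&\le Cj^3R_j|x|^p\le\tfrac12|x|^p&&\text{for }x\ne0,\\
|(\cL^u-\bL^u)W(x)|&\le Cj^3R_j|x|^p\le\tfrac12|x|^p&&\text{for }0<|x|\le R_j,
\end{aligned}
\end{equation}
once $j$ exceeds a deterministic bound.
The second line uses \eqref{eqn:perturb}.
By the first line, every accepted function is a CLF, so its degree is at most $p^*$.

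Conversely, let $p'<p^*$ and take a CLF of degree larger than $p'$.
By compactness of the sphere, a multiple $W$ of it satisfies $\min_{|u|\le K}\bL^uW\le-5$ on the sphere, for some $K$.
Approximate its degree by a rational number, and its restriction to the sphere in $C^2$ by a rational polynomial.
This yields some $W_i$ of degree larger than $p'$ that satisfies the same inequality with $-4$.
By \eqref{eqn:close}, $W_i$ is accepted in all good stages beyond a deterministic index.
In these stages, $p'<p_j\le p^*$.

\textit{Step 4: the alarms cease.}
Consider a good stage so late that \eqref{eqn:close} holds, some $W$ is accepted, $p^*/2<p_j\le p^*$ and $4R_j<1$.
Before an alarm, the holding rule and \eqref{eqn:close} give
\[
\cL^{U_t}W(X_t)\le-|X_t|^{p_j}.
\]
Also $|x|^{p_j}/j\le W\le j|x|^{p_j}$.
For a return that starts from $|X|\le r$, optional stopping therefore yields the conditional bounds
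\begin{equation}
\label{eqn:return}
\PP(\text{alarm})\le j^2(r/R_j)^{p_j},\qquad
\E[\text{time until its end or an alarm}]\le j\,(2r/r_j)^{p_j}.
\end{equation}
We may take $r=4R_j^2$ for the first return of the stage, and $r=r_j$ for the others.
By \eqref{eqn:radii}, the probability that the stage is good and contains an alarm is at most
\[
2j^2(4R_j)^{p^*/2}.
\]
This is summable, so a.\,s.\ there are finitely many alarms.
In all later stages $|X_t|\le R_j$ and $|U_t|\le2jR_j$, which proves (i).

\textit{Step 5: rates.}
By \eqref{eqn:return}, the expected time that a late good stage spends without using $\mu$ is at most $Cj2^{j+2p^*\sqrt j}$.
By Markov's inequality, the Borel-Cantelli lemma and Step~4, stage $j$ a.\,s.\ ends by time $2^{j+o(j)}$.
So, if $j$ is the last stage completed at time $t$, then $t\le2^{j+o(j)}$.

By Step~3, $r_j=2^{-j/p^*+o(j)}$.
The reported degree $d$ eventually ranges over a finite set and exceeds every $k$ with $\beta_k>0$.
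It also satisfies $r_j^d\le2^{-j}$.
The right side of \eqref{eqn:est} is thus at most $2^{-j\beta_k+o(j)}$, which proves (ii).
\end{IEEEproof}

\section{New result: a threshold for critic convergence}
\label{sec:critic}

Let the features be $C^\infty$, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$.
This normalization is obtained by subtracting their affine parts.
The \textit{order} $\nu$ of the critic is the least degree for which the Taylor polynomials of $\varphi_1,\dots,\varphi_N$ at the origin are linearly independent.
We put $\nu=\infty$ if there is none.
Counting monomials gives, for finite $\nu$,
\begin{equation}
\label{eqn:count}
N\le\binom{n+\nu}{n}-n-1 .
\end{equation}

\begin{thm}
\label{thm:critic}
Consider an environment and a critic of order $\nu\ge3$ that is exact: $V={\theta^*}\mt\varphi$ solves \eqref{eqn:hjb} and $\nabla^2V(0)\succ0$.
Let $\bar\kappa$ be the linear part of the optimal policy.
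Consider the conditions:
\begin{enumerate}[(a)]
\item a confining policy is available, and $\bL^{\bar\kappa}-\gamma$ is injective on the homogeneous polynomials of each degree $3,\dots,\nu$;
\item the features have bounded Hessians, and $\nabla^2V\succeq cI$ on $\R^n$.
\end{enumerate}
Then the following hold.
\begin{enumerate}[(i)]
\item Under (a), if $2(\nu-2)<p^*$, the agent of Theorem~\ref{thm:agent} can compute weights $\Theta_t$ from its estimates, $\gamma$ and $\varphi$ such that, almost surely,
\[
X_t\to0,\qquad|\Theta_t-\theta^*|\le t^{-\frac12+\frac{\nu-2}{p^*}+o(1)}.
\]
\item Under (b), there are a unit vector $e$ and environments, indexed by $|\alpha|\le\alpha_0$, in which the critic is exact with ideal weights $\theta^*+\alpha e$.
They have the linearization of the given environment and differ from it only in $f$, by at most $C|\alpha||x|$.
If $2(\nu-2)>p^*$, then for every agent, all weight estimates $\Theta_t$ and all but countably many $\alpha$,
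\[
\PP_\alpha\big(X_t\to0\text{ and }\Theta_t\to\theta^*+\alpha e\big)=0.
\]
If $2(\nu-2)<p^*$, the exponent in (i) cannot be improved on this family, in the sense of Theorem~\ref{thm:converse}(ii).
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Let $h$ be smooth with $h(0)=0$, $\nabla h(0)=0$ and $\nabla^2h(0)\succ0$.
The Hamiltonian is quadratic in the action:
\[
\cH(x,u|h)=q_0(x)+2q_1(x)\mt u+u\mt Q(x)u,
\]
with $q_0=O(|x|^2)$, $q_1=O(|x|)$ and $Q(0)\succeq I$.
Near the origin its minimum over $u$ is
\[
\cR[h]:=q_0-q_1\mt Q^{-1}q_1 .
\]
The Taylor polynomial of degree $k$ of $\cR[h]$ involves $q_0,q_1,Q$ only up to degrees $k,k-1,k-2$, respectively.
It is therefore a smooth function of
\begin{equation}
\label{eqn:jets}
h^{[2]},\dots,h^{[k]},\qquad F^{[1]},\dots,F^{[k-1]},\qquad a^{[2]},\dots,a^{[k]}.
\end{equation}

\textit{Part (i).}
We follow the power series method of Al'brekht \cite{albrekht}; see \cite{krener} for its stochastic form.
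Consider the system $\cR[h]^{[k]}=0$, $2\le k\le\nu$, in the unknowns $h^{[2]}\succ0,h^{[3]},\dots,h^{[\nu]}$.
The Taylor polynomial of $V$ solves it.

The equation for $k=2$ is the Riccati equation
\[
\min_u\big[(\bL^u-\gamma)h^{[2]}+|z|^2\big]=0.
\]
Let $P$ be a positive definite solution, with minimizing policy $\kappa$, and let $\eta$ be a quadratic form with $t:=\max_{x\ne0}\eta/P>0$.
At a maximizing point $x$, the function $tP-\eta$ has a zero minimum.
Hence
\begin{equation}
\label{eqn:touch}
(\bL^{\kappa}-\gamma)\eta(x)\le t\,(\bL^{\kappa}-\gamma)P(x)=-t\,|(x,\kappa(x))|^2 .
\end{equation}
If $\eta$ is another positive definite solution, \eqref{eqn:touch} forces $t\le1$, and by symmetry $\eta=P$.
Applying \eqref{eqn:touch} to $\eta$ or $-\eta$ also shows that $\bL^\kappa-\gamma$ is injective on quadratic forms.
This operator is the derivative of the Riccati map at $P$.
The only property of $\bar a$ used here is $\bar a\succeq0$, which survives small perturbations by \eqref{eqn:growth}.

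Now add to $h$ a homogeneous polynomial $\eta$ of degree $k\ge3$.
The minimizing action changes by $O(|x|^{k-1})$, which affects the minimum only at order $2k-2>k$.
So $\cR[h]$ changes by $(\bL^\kappa-\gamma)\eta+O(|x|^{k+1})$.
The system is thus triangular, and its equations for $k\ge3$ are affine in $h^{[k]}$.
By \eqref{eqn:touch} and (a), the diagonal blocks of its Jacobian are invertible.
By the implicit function theorem and the uniqueness just shown, it has exactly one solution for all coefficients near the true ones, and this solution depends smoothly on them.

The agent solves the system with its estimates of $F^{[1]},\dots,F^{[\nu-1]}$ and $a^{[2]},\dots,a^{[\nu]}$.
It first discards the monomials of degree more than one in $u$ from $\hat F$, and of degree more than two in $u$ from $\hat a$.
It takes $\Theta_t$ to be the least-squares fit of the degree-$\nu$ Taylor polynomial of $\theta\mt\varphi$ to the solution, or $\Theta_t=0$ if there is no unique solution.
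By the definition of $\nu$, this fit is a linear map that sends the Taylor polynomial of $V$ to $\theta^*$.
Theorem~\ref{thm:agent} now gives (i), since $\beta_{\nu-1}=\frac12-\frac{\nu-2}{p^*}$ is the smallest exponent involved.

\textit{Part (ii).}
We use converse optimality \cite{doyle}, as does the counterexample in \cite{source}.
If $\nu=\infty$, replace it below by any integer larger than $2+p^*/2$.
There is a unit vector $e$ with $e\mt\varphi=O(|x|^\nu)$ at the origin.
Put $V_\alpha=V+\alpha e\mt\varphi$.
By (b), $cI\preceq\nabla^2V_\alpha\preceq CI$ for $|\alpha|\le\alpha_0$, with $\alpha_0$ small.

For $h=V_\alpha$, convexity and \eqref{eqn:growth} give $Q\succeq I$ and $|q_1|\le C|x|$ on all of $\R^n$.
So the minimizer $\kappa_\alpha$ and the residual $\cR_\alpha:=\cR[V_\alpha]$ are smooth in $(\alpha,x)$, and $|\kappa_\alpha|\le C|x|$.
We have $\cR_0=0$, and $\cR_\alpha=O(|x|^\nu)$ at the origin by \eqref{eqn:jets}.
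Moreover,
\begin{equation}
\label{eqn:dres}
|\partial_\alpha\cR_\alpha|=|(\cL^{\kappa_\alpha}-\gamma)\,e\mt\varphi|\le C|x|^2 .
\end{equation}

We cancel the residual by a vector field $\Delta_\alpha$ with $\nabla V_\alpha\mt\Delta_\alpha=-\cR_\alpha$.
Two solutions of this linear equation are
\[
-\Big(\int_0^1\nabla^2V_\alpha(tx)\diff t\Big)^{-1}\int_0^1\nabla\cR_\alpha(tx)\diff t
\qquad\text{and}\qquad
-\cR_\alpha\frac{\nabla V_\alpha}{|\nabla V_\alpha|^2}\quad(x\ne0).
\]
Let $\Delta_\alpha$ equal the first for $|x|\le1$, the second for $|x|\ge2$, and a fixed smooth convex combination in between.
It is smooth in $(\alpha,x)$, vanishes for $\alpha=0$, and is $O(|x|^{\nu-1})$ at the origin for every $\alpha$.
Together with \eqref{eqn:dres} and $c|x|\le|\nabla V_\alpha|\le C|x|$, this yields
\[
|\partial_\alpha\Delta_\alpha(x)|\le C\min\{1,|x|\}^{\nu-2}|x|.
\]
Thus the drifts $F+\Delta_\alpha$ form a family of order $\nu-1$, and $V_\alpha$ solves the HJB equation of its member $\alpha$.

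It remains to verify that $V_\alpha$ is the value function there.
Under a control of finite cost, \eqref{eqn:growth} gives $\E\sup_{t\le T}|X_t|^2<\infty$.
It\^o's formula and localization then give
\[
V_\alpha(X_0)\le\E\int_0^Te^{-\gamma t}\rho\diff t+e^{-\gamma T}\,\E V_\alpha(X_T).
\]
The last term tends to zero along a sequence of $T$, because $V_\alpha\le C\rho$ and the cost is finite.
Under $\kappa_\alpha$ the same relation holds with equality, so its cost is at most $V_\alpha(X_0)$.
Hence $V_\alpha$ is the value function.
Finally, apply Theorem~\ref{thm:converse} with $k=\nu-1$ and $\hat\alpha_t=e\mt(\Theta_t-\theta^*)$.
\end{IEEEproof}

By \eqref{eqn:count}, the impossible case $2(\nu-2)>p^*$ occurs for \textit{every} choice of features as soon as
\[
N>\binom{n+2+\lfloor p^*/2\rfloor}{n}-n-1 .
\]

\section{Discussion and implications}
\label{sec:discussion}

Theorem~\ref{thm:converse} covers every robustifying term, replay buffer and excitation schedule that is computed from the trajectory.
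It can also be read in reverse.
If $\beta_k<0$ and an agent's estimate is a.\,s.\ consistent for two values of $\alpha$, then $\PP_\alpha(\cS)=0$ throughout the family.
Such an agent keeps moving away from the origin forever.

Faster regulation costs more learning.
By \eqref{eqn:change}, the laws in a family of order $2$ have the same null subsets of $\{\int_0^\infty|X_t|^2\diff t<\infty\}$.
An agent with finite undiscounted cost therefore identifies no term of the drift beyond the linearization, whatever $p^*$ is.

There is no conflict with the critic convergence analysis in \cite{source}.
The data vector used there contains the exact drift, which cannot be read off a noisy path.

\subsection{An example}

Let $n=m=1$, $\gamma=0$, $0<s<1$ and
\[
\diff X_t=U_t\diff t+sX_t\diff B_t^1+sU_t\diff B_t^2 .
\]
A CLF of degree $p$ exists exactly when $v+\frac12(p-1)s^2(1+v^2)<0$ for some $v$.
Hence $p^*=1+1/s^2$.
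The value function is $x^2/(1-s^2)$, and the optimal policy is $\bar\kappa(x)=-x$.
This policy is mean-square stabilizing, and remains so under the perturbations in Theorem~\ref{thm:critic}(ii) for small $\alpha$.
Furthermore,
\[
\bL^{\bar\kappa}x^k=k\big((k-1)s^2-1\big)x^k .
\]

Take the two analytic features $x^2$ and $x^4/(1+x^2)$, so that $\nu=4$ and (b) holds.
If $s^2<1/3$, then (a) holds as well.
The state converges, and the weights are learned with the optimal exponent
\[
\frac{1-3s^2}{2(1+s^2)}.
\]
If $1/3<s^2<1$, the environments of the family are still mean-square stabilizable and the critic is still exact.
Yet no agent can guarantee that both the state and these two weights converge to their targets.

\subsection{Saturated actuators and degenerate noise}
\label{sec:degenerate}

The exact threshold relies on \eqref{eqn:growth}, but the obstruction does not.
With saturated actuators, as in \cite{vamvoudakis}, one noisy direction suffices.

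\begin{prop}
\label{prop:degenerate}
Drop \eqref{eqn:growth}, and let the actions be restricted to a compact set.
Suppose there is a unit vector $\ell$ such that, for $|x|\le1$ and all admissible $u$,
\[
|\sigma\mt\ell|\ge s|x|,\qquad|\ell\mt F|\le L|\sigma\mt\ell| .
\]
Let $p>\max\{2,1+2L/s\}$.
Then $\int_0^\infty|X_t|^{2p}\diff t<\infty$ a.\,s.\ on $\cS$, for every agent.
If two such systems share $\sigma$ and their drifts differ by $\sigma b$, with $b$ measurable and $|b|\le C\min\{1,|x|\}^p$, then their laws have the same null subsets of $\cS$.
\end{prop}

\begin{IEEEproof}
Write $y=\ell\mt x$ and $\omega=|\sigma\mt\ell|$, so that $\omega\ge s|x|\ge s|y|$.
For $|x|\le1$,
\[
\cL^u|y|^p\ge p|y|^{p-2}\omega^2\big(\tfrac12(p-1)-L/s\big)\ge c|y|^p .
\]
The coefficients are bounded there, so the product rule and Young's inequality give
\begin{align*}
\cL^u\big(y^2|x|^{2p-2}\big)&\ge\omega^2|x|^{2p-2}-C|y|\,\omega|x|^{2p-3}-Cy^2|x|^{2p-4}\\
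&\ge\tfrac12s^2|x|^{2p}-Cy^2|x|^{2p-4}\ \ge\ \tfrac14s^2|x|^{2p}-C|y|^p .
\end{align*}
For large $K$, the $C^2$ function $W=y^2|x|^{2p-2}+K|y|^p$ thus satisfies $\cL^uW\ge\frac14s^2|x|^{2p}$.
The stopping argument of Theorem~\ref{thm:slow} gives the first claim.
The second follows as in Theorem~\ref{thm:converse}(i), using the given $b$.
\end{IEEEproof}

The hypotheses hold for noise-free actuators whenever $a\succeq s^2|x|^2I$ and $\operatorname{rank}g(0)<n$, with $\ell$ orthogonal to the range of $g(0)$.
They also hold for second-order systems whose acceleration has drift $O(|z|)$ and noise of size at least $s|z|$.

\section{Conclusion}

In the environments \eqref{eqn:sys}--\eqref{eqn:growth}, stabilization necessarily interferes with learning, and the critical moment measures by how much.
A convergent agent can learn the Taylor terms of the drift of order below $1+p^*/2$, at the rates \eqref{eqn:beta}, and none of higher order.
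Under the conditions of Theorem~\ref{thm:critic}, the corresponding threshold for the order of the critic is $2+p^*/2$.

Some questions remain.
We have not decided learnability in the boundary case $2(k-1)=p^*$, where Theorem~\ref{thm:converse} only excludes polynomial rates.
The exact threshold in the setting of Proposition~\ref{prop:degenerate} is also open.
Finally, the agent of Section~\ref{sec:agent} observes the state continuously and ensures almost sure convergence.
We make no claim about its computational efficiency, its transient cost or Lyapunov stability of the closed loop.

\end{document}
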